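# The Cost of Detecting Cycles in SAT Encodings of Linear Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear extensions of a partial order on $n$ elements can be counted by encoding them as the models of a CNF formula. Talvitie et al. (IJCAI 2018) obtained their best SAT results with an encoding of size $\Theta(n^3)$ and suggested that better encodings might exist. We study how far their encoding can be shrunk if it keeps its pairwise order variables and unit propagation still detects every cycle. Arbitrary auxiliary variables are allowed, and size is the number of literal occurrences. For every partial order of width $w\ge 3$, we show that size $\Omega(w^3/\log^3 w)$ is necessary and size $O(n^2w\log(1+n/w))$ is sufficient. Thus the cubic encoding is optimal up to logarithmic factors on orders of linear width, whereas orders of bounded width admit nearly quadratic encodings. The same proof shows that monotone circuits need $\Omega(n^3/\log^3 n)$ gates to detect a directed cycle.

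## 1 Introduction

Reducing a problem to propositional logic gives access to powerful solvers, but much depends on the encoding. On the one hand, the formula should be small. On the other hand, it should let unit propagation, the basic inference step of the solvers, recognize dead ends at once. Auxiliary variables can often reconcile the two goals, and there are few techniques for proving that they cannot.

This paper considers the linear extensions of a partial order, which are #P-hard to count [Brightwell and Winkler, 1991]. Alongside their relaxation Tootsie Pop scheme, Talvitie et al. [2018] evaluated model counters on two encodings of the problem. The better one, SAT #1, has a variable for each pair of elements and transitivity clauses for each triple. The counters performed poorly, and the first explanation the authors offered was that more sophisticated encodings might do better.

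The evident weakness of SAT #1 is its cubic size. Its strength is that a cycle among the decided pairs is always found by unit propagation. The same tension is familiar from acyclicity constraints on a graph with $n$ vertices and $m$ arcs. There the standard encodings that detect cycles have size $O(nm)$, while a binary numbering of the vertices has size $O(m\log n)$ but loses this property [Gebser et al., 2014]. Vertex elimination helps on suitably sparse graphs [Rankooh and Rintanen, 2022]. We are not aware of an earlier superquadratic lower bound for encodings that detect cycles.

Here we prove a nearly cubic one. Let $\sigma(P)$ be the smallest size of an encoding of the poset $P$, over its order variables and any auxiliary variables, in which unit propagation detects all cycles. If $P$ has $n$ elements and width $w\ge3$, then

$$\Omega\!\left(\frac{w^3}{\log^3 w}\right)\;\le\;\sigma(P)\;\le\;O\!\left(n^2w\log\Big(1+\frac nw\Big)\right). \tag{1}$$

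Hence a family of posets requires size $n^{3-o(1)}$ if and only if its width is $n^{1-o(1)}$. In particular, SAT #1 is within a factor $O(\log^3 n)$ of optimal on every bipartite poset, and so on all the bipartite benchmark instances of Talvitie et al. The lower bound holds even if only a constant fraction of the 3-cycles in a largest antichain must be detected. The upper bound comes from an encoding that preserves the number of solutions.

The lower bound is our main technical contribution. It builds on the approximation method for monotone circuits [Razborov, 1985; Alon and Boppana, 1987], whose key step fails for linear orders. We overcome this by running the refutations of all 3-cycles concurrently and making them wait for each other in queues.

Section 2 formulates the problem and reviews existing techniques. Section 3 presents the new encoding, and Section 4 the lower bound. Section 5 removes the logarithms for encodings that also infer transitive consequences. Section 6 discusses the scope of the results.

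## 2 The Problem and Existing Techniques

Let $P=(A,\prec)$ be a poset on $n$ elements. A *linear extension* of $P$ is a linear order on $A$ that contains $\prec$. The *width* $w$ is the largest size of an antichain, or equivalently the smallest number of chains that partition $A$ [Dilworth, 1950]. We write $xy$ for the arc from $x$ to $y$. A *triangle* is a directed cycle $\{xy,yz,zx\}$.

### 2.1 Encodings and Unit Propagation

For each pair of distinct elements there is an *order variable* $v_{xy}=\neg v_{yx}$, stating that $x$ precedes $y$. We identify the literal $v_{xy}$ with the arc $xy$.

An *encoding* of $P$ is a CNF formula $\varphi$, possibly with auxiliary variables, such that an assignment to the order variables extends to a model exactly when it describes a linear extension. The encoding is *parsimonious* if that model is always unique. Its *size* is the total number of literal occurrences.

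For a set of arcs $G$, let $\mathrm{UP}(G)$ be the smallest set of literals that contains $G$ and is closed under unit propagation: if it contains the negations of all the other literals of a clause, then it contains the remaining literal. Every model that satisfies $G$ satisfies $\mathrm{UP}(G)$. We say that $\varphi$ *refutes* $G$ if $\mathrm{UP}(G)$ contains a literal and its negation.

The encoding is *refutation complete* if it refutes every $G$ whose union with $\prec$ has a directed cycle. This requirement concerns only partial assignments to the order variables. We let $\sigma(P)$ be the smallest size of a refutation complete encoding.

SAT #1 consists of the clauses $\neg v_{xy}\vee\neg v_{yz}\vee v_{xz}$ for distinct $x,y,z$ and the unit clauses $v_{xy}$ for $x\prec y$. Here unit propagation computes the transitive closure, so the encoding is refutation complete.

### 2.2 Monotone Circuits and Rule Systems

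Bessiere et al. [2009] related unit propagation to monotone circuits, up to a polynomial overhead. To bound a polynomial size we need a translation with linear overhead, and so we allow feedback.

A *rule system* is a finite set of rules over a finite set of *atoms*, one of which is $\bot$. Each rule has at most two atoms as premises and one as its conclusion. The atoms *derivable* from a set $G$ form the smallest superset of $G$ closed under the rules.

**Lemma 1.** *For every encoding of size $s$ there is a system of at most $6s$ rules, with the literals among its atoms, such that the literals derivable from any arc set $G$ are those in $\mathrm{UP}(G)$. If $G$ has no two opposite arcs, then $\bot$ is derivable from $G$ if and only if the encoding refutes $G$.*

*Proof.* For a clause $\ell_1\vee\dots\vee\ell_m$, introduce new atoms $L_0,\dots,L_m$ and $R_1,\dots,R_{m+1}$. Add rules without premises for $L_0$ and $R_{m+1}$, and for $1\le i\le m$ the rules

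$$L_{i-1},\neg\ell_i\to L_i,\qquad R_{i+1},\neg\ell_i\to R_i,\qquad L_{i-1},R_{i+1}\to\ell_i .$$

These $3m+2\le5m$ rules perform exactly the unit propagations of the clause. Finally, add $u,\neg u\to\bot$ for each variable $u$ occurring in the formula. ∎

### 2.3 Known Lower Bounds

For encodings with strong propagation, Kučera et al. [2019] prove a nearly tight linear lower bound for the at-most-one constraint, and Bessiere et al. [2009] a superpolynomial one for the all-different constraint. For linear orders, de Haan [2018] proves an exponential lower bound on DNNF circuits, which does not restrict the size of a CNF encoding.

The closest result to ours is that monotone circuits need $\Omega(n^3/\log^3 n)$ gates to detect a triangle in an undirected graph [Alon and Boppana, 1987]. The underlying method also applies to circuits with feedback [Nakayama and Maruoka, 1995]. However, the proof uses the fact that the circuit rejects bipartite graphs. A bipartite digraph may well have a cycle, and then an encoding is free to refute it.

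Nor can one simply substitute a random linear order for the random bipartite graph. The proof replaces a disjunction of $k$ edges at a vertex by the constant true, with an error probability exponentially small in $k$. In a random linear order, $k$ arcs leaving a vertex all point backward with probability $1/(k+1)$. Circuits can exploit this: deleting all sinks $n$ times in a row decides acyclicity.

## 3 The Chain Rank Encoding

We first show that SAT #1 can be improved on narrow posets. The idea is to store, in binary, the position of every element relative to each chain of a chain partition. This combines the binary numbering mentioned above with the chain compression of reachability relations due to Jagadish [1990]. Propagation succeeds because the numbers attached to a chain's own elements are constants.

Let $g$ be a literal, and let $a$ and $b$ be words of $h$ Boolean variables, most significant bit first. The *comparator* $\mathrm{Cmp}(g,a,b)$ has new variables $e_1,\dots,e_h$. With $e_0=g$, it imposes for each $1\le d\le h$ the constraint

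$$\big(e_{d-1}\Rightarrow a_d\le b_d\big)\ \wedge\ \big(e_d\Leftrightarrow (e_{d-1}\wedge a_d=b_d)\big),$$

written as the set of all clauses over these four variables that it implies. The comparator has size $O(h)$. It is satisfiable exactly when $g$ is false or $a\le b$, and its new variables are then uniquely determined.

Partition $P$ into $w$ chains, and start from the unit clauses $v_{xy}$ for $x\prec y$. For each chain $C=\{c_1\prec\dots\prec c_m\}$, introduce words $\mathrm{in}(x)$ and $\mathrm{out}(x)$ of $\lceil\log_2(m+1)\rceil$ bits for all $x\in A$. For $x\notin C$ the two words are the same word $r_x$ of variables. Add

i. unit clauses fixing $\mathrm{in}(c_i)=i-1$ and $\mathrm{out}(c_i)=i$ for all $i$;

ii. $\mathrm{Cmp}(v_{xy},\mathrm{out}(x),\mathrm{in}(y))$ for all distinct $x,y\in A$;

iii. $\mathrm{Cmp}(\mathrm{true},r_x,m)$ for all $x\notin C$.

The constants in (iii) are represented by variables fixed by unit clauses.

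**Theorem 1.** *The chain rank encoding is a parsimonious, refutation complete encoding of $P$ of size $O(n^2w\log(1+n/w))$.*

*Proof.* The size is $O(n^2\sum_C\log(|C|+1))$, which gives the stated bound by concavity.

Suppose that the union of $G$ and $\prec$ has a cycle, and let $C$ be a chain that meets it. The elements of $C$ cut the cycle into paths whose interior vertices lie outside $C$. One of these paths leads from some $c_i$ to some $c_j$ with $j\le i$. Its arcs are the guards of a sequence of comparators that begins with the constant $i$ and ends with the smaller constant $j-1$. All these guards are in $\mathrm{UP}(G)$.

Suppose that $e_{d-1}$ has been derived in every comparator of the sequence. If bit $d$ is 1 in both constants, this value propagates forward through all the words. If it is 0 in both, it propagates backward. In either case $e_d$ is derived in every comparator. At the first bit where the constants differ, $i$ has 1 and $j-1$ has 0, so forward propagation yields a conflict. Hence $G$ is refuted.

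It follows that every model describes a linear extension. If exactly $i$ elements of $C$ precede $x\notin C$, then (i)–(iii) force $r_x=i$. Thus the order variables determine the model.

Conversely, given a linear extension, let $\mathrm{in}(x)$ count the elements of $C$ strictly before $x$, and let $\mathrm{out}(x)$ count those at or before $x$. These values satisfy (i)–(iii). ∎

For example, if $P$ consists of three unrelated chains of equal length, the size is $O(n^2\log n)$. On this poset SAT #1 retains $\Theta(n^3)$ clauses even after its unit clauses have been propagated.

## 4 The Lower Bound

We prove that a rule system can detect only polylogarithmically many triangles per rule.

**Theorem 2.** *Let $D$ be a loopless digraph whose arcs are atoms of a system of $N\ge1$ rules, and let $k=\max\{300,\lceil16\ln N\rceil\}$. If $\bot$ is not derivable from any acyclic set of arcs of $D$, then it is derivable from at most $136k^3N$ triangles of $D$.*

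If we keep one arc at random from each pair of opposite arcs, each triangle survives with probability at least $1/8$. It therefore suffices to prove the bound $17k^3N$ when $D$ has no opposite arcs. We assume this, and identify arcs and triangles with their vertex sets.

Let $\mathcal T$ be the set of triangles from which $\bot$ is derivable. For each $\tau\in\mathcal T$, fix a *derivation*: a sequence of rules in which every premise is an arc of $\tau$ or an earlier conclusion, and the last conclusion is $\bot$. We take the conclusions to be distinct and different from the arcs of $\tau$.

The plan is to imitate one of these derivations using only the arcs of a linear order. A linear order can supply both arcs of a triangle at one vertex, but not all three arcs. When the derivation moves its attention along an arc, we switch to another triangle on that arc whose third vertex lies on the required side. If there are $r$ candidates in random positions, the switch uses up a fraction of about $1/r$ of the order. A step shared by many triangles is therefore cheap to imitate, and a small rule system must share most of its steps. The following schedule does the accounting.

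### 4.1 The Schedule

All triangles execute their derivations concurrently during the time interval $[0,1/2]$. A triangle $\tau$ attaches to each atom it obtains a *label*, which is a subset of $\tau$ with at most two vertices. At time 0, every triangle labels each of its arcs by the two endpoints. Let $\mathcal L(p)$ be the set of distinct labels attached to the atom $p$ so far, by any triangle.

When $\tau$ reaches a rule, let $U$ be the union of the labels that $\tau$ has attached to its premises.

- If $|U|\le1$, then $\tau$ proceeds immediately.
- If $|U|=2$, then $\tau$ enters a *queue*, identified by the rule together with the label of each premise. The queue opens when the total time spent in it by all its members reaches $k/4$. It then stays open, and all present and later members proceed immediately.
- If $|U|=3$, then $\tau$ is *blocked* forever.

On proceeding, $\tau$ labels the conclusion $p$ by the first option that applies:

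(a) $\emptyset$, if $\mathcal L(p)$ has $k$ pairwise disjoint nonempty members;

(b) $\{x\}$, if some $x\in U$ lies in $k$ two-element members of $\mathcal L(p)$;

(c) $U$.

It then moves to its next rule. Only waiting takes time. Simultaneous steps are performed one at a time, and all ties are broken in a fixed way. The schedule is thus deterministic and has finitely many steps.

**Lemma 2.** *For each atom $p$, the set $\mathcal L(p)$ contains at most $k$ singletons and at most $2k^2$ pairs, and each vertex lies in at most $k$ of the pairs. Each rule has at most $17k^2$ queues and blocks at most $8k^3$ triangles.*

*Proof.* By (a), no nonempty label is added once there are $k$ disjoint ones. Hence there are never more than $k$ disjoint nonempty labels. In particular, there are at most $k$ singletons, and a maximal disjoint family has at most $2k$ vertices, which together meet every pair. By (b), no pair is added at a vertex that already lies in $k$ pairs. This proves the first claim.

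Consider a rule with two premises, as the other cases are immediate. Two labels have a union of size two only if one is a pair containing the other, or both are singletons. This gives at most $2\cdot2k^2\cdot4+k^2=17k^2$ queues.

A blocked triangle equals the union of its two labels. They are either a pair and a singleton, with at most $2\cdot2k^2\cdot k$ choices, or two intersecting pairs, with at most $2k^2\cdot2k$ choices. ∎

**Lemma 3.** *If $|\mathcal T|>17k^3N$, then some triangle attaches a label to $\bot$.*

*Proof.* At most $8k^3N$ triangles are blocked. The total waiting time in all queues is at most $17k^2N\cdot k/4$. A triangle that is neither blocked nor finished at time $1/2$ has waited for a total time of $1/2$, so there are at most $8.5k^3N$ such triangles. ∎

### 4.2 The Random Order

Give each vertex $x$ an independent position $\pi_x$, uniform on $[-1,1]$. We use three terms:

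- An arc $xy$ is *forward* if $\pi_x<\pi_y$.
- An arc is *$t$-good* if it is forward and both its endpoints have positions in $[-1+t,\,1-t]$.
- A vertex $x$ is *central* if $|\pi_x|\le1/4$.

A $t$-good arc is also $t'$-good for all $t'\le t$. Let $Z$ be the set of atoms derivable from the forward arcs of $D$. These arcs are acyclic, so $\bot\notin Z$.

Call the positions *typical* if the following three conditions hold.

**(T1)** Consider any queue that opens, say at time $t^*$. Let its members at that moment have arrival times $t_1,\dots,t_r$, and let $z_1,\dots,z_r$ be their vertices outside the common pair $U$. Then there are indices $i$ and $j$ with

$$\pi_{z_i}\in(1-t^*,\,1-t_i]\qquad\text{and}\qquad \pi_{z_j}\in[-1+t_j,\,-1+t^*).$$

**(T2)** Whenever a vertex $x$ lies in $k$ pairs of some $\mathcal L(p)$, one of these pairs is an arc $xy$ with $\pi_y\in(1/4,1/2]$ or an arc $yx$ with $\pi_y\in[-1/2,-1/4)$.

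**(T3)** For each $\mathcal L(p)$ that acquires $k$ disjoint nonempty labels, fix such a family at the first moment one exists, independently of the positions. Then some member of the family is a central vertex or a $1/2$-good arc.

**Lemma 4.** *The positions are typical with probability greater than $7/8$.*

*Proof.* The schedule does not depend on the positions. In (T1) the vertices $z_i$ are distinct, because the members of a queue are distinct triangles containing $U$. Also $\sum_i(t^*-t_i)=k/4$. Each of the two requirements therefore fails with probability

$$\prod_i\Big(1-\frac{t^*-t_i}{2}\Big)\le e^{-k/8}.$$

Each instance of (T2) or (T3) consists of $k$ independent trials with success probability at least $1/8$, so it also fails with probability at most $e^{-k/8}$.

By Lemma 2, there are at most $34k^2N$ requirements in (T1). Only the at most $N$ conclusions of rules can have several labels. Each of them gives at most $2\cdot 2k^2/k=4k$ instances of (T2) and one of (T3). The total failure probability is thus at most

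$$39k^2Ne^{-k/8}\le39k^2e^{-k/16}<1/8,$$

where we used first $k\ge16\ln N$ and then $k\ge300$. ∎

The next lemma gives the labels their meaning. A singleton carries two guarantees. The first permits the replacement in (a), and the second permits switching between the triangles in a queue.

**Lemma 5.** *Let the positions be typical, and let $\tau$ attach the label $K$ to the atom $p$ at time $t$.*

1. *If $K=\emptyset$, then $p\in Z$.*
2. *If $K=\{x\}$ and $x$ is central, then $p\in Z$.*
3. *If $K=\{x\}$ and both arcs of $\tau$ at $x$ are $t$-good, then $p\in Z$.*
4. *If $K$ is a $t$-good arc, then $p\in Z$.*

*Proof.* We use induction over the steps of the schedule. The initial labels satisfy (4), since forward arcs belong to $Z$. Suppose that $\tau$ proceeds at time $t$ through a rule with conclusion $p$. We first prove the claims with $U$ in place of $K$. For this it suffices to show that every premise is in $Z$.

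If $U=\emptyset$, all premises are in $Z$ by (1). If $U=\{x\}$, each premise has the label $\emptyset$ or $\{x\}$, attached no later than $t$. Claims (2) and (3) then carry over from the premises.

Now let $U$ be a $t$-good arc $xy$, and let $t^*\le t$ be the opening time of the queue. A premise labeled $\emptyset$ or $U$ is in $Z$ by induction. Consider a premise $q$ labeled $\{y\}$. By (T1), the queue has a member $\tau_i=\{x,y,z_i\}$ such that

$$\pi_y\le1-t\le1-t^*<\pi_{z_i}\le1-t_i .$$

The two arcs of $\tau_i$ at $y$ are $xy$ and $yz_i$, and both are $t_i$-good. Since $\tau_i$ entered the same queue, it also labeled $q$ by $\{y\}$, at an earlier step and no later than time $t_i$. Applying (3) to $\tau_i$ gives $q\in Z$. A premise labeled $\{x\}$ is handled symmetrically, using the arc $z_jx$ supplied by (T1). This proves the claims for $U$, and hence settles option (c).

In option (b) we have $K=\{x\}\subseteq U$, and only the case $|U|=2$ is new. Since $U$ is one of the two arcs of $\tau$ at $x$, claim (3) follows from what we just proved. If $x$ is central, then by (T2) one of the $k$ earlier labels of $p$ at $x$ is a $1/2$-good arc. All times are at most $1/2$, so (4) applies to that label and gives $p\in Z$. This proves (2).

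In option (a), by (T3) some earlier label of $p$ is a central vertex or a $1/2$-good arc. Then $p\in Z$ by (2) or (4), which proves (1). ∎

*Proof of Theorem 2.* Suppose that $|\mathcal T|>17k^3N$. By Lemma 3, some label $K$ is attached to $\bot$, and $K$ does not depend on the positions. With probability at least $1/8$, this label is empty, a central vertex, or a $1/2$-good arc. By Lemma 4, this happens for some typical positions. Lemma 5 then gives $\bot\in Z$, a contradiction. ∎

### 4.3 Consequences

A *layering* of $P$ is a partition $A_1,\dots,A_m$ of $A$ such that $x\prec y$ with $x\in A_i$ and $y\in A_j$ implies $i<j$. Ordering each layer arbitrarily and concatenating the layers gives a linear extension.

Every antichain $W$ is a layer of some layering. First list the elements strictly below some element of $W$, then the layer $W$, and then the remaining elements. The first and last groups are listed as singleton layers, in an order consistent with $\prec$.

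**Theorem 3.** *Fix a layering of $P$. An encoding of $P$ of size $s\ge2$ refutes at most $O(s\log^3s)$ of the $T=2\sum_i\binom{|A_i|}{3}$ triangles that lie within layers. Consequently, $\sigma(P)=\Omega(T/\log^3T)$ if $T>0$, and $\sigma(P)=\Omega(w^3/\log^3w)$ if $w\ge3$.*

*Proof.* Let $D$ consist of all arcs within layers. Every acyclic set of these arcs is contained in a linear extension, so it is not refuted. Lemma 1 and Theorem 2 give the first claim. A refutation complete encoding refutes all $T$ triangles, which gives the second. For the third, take a largest antichain as a layer. ∎

Theorems 1 and 3 prove (1). The example after Theorem 1 shows that $T$ cannot be replaced by the number of all three-element antichains.

Theorem 2 also applies directly to circuits.

**Corollary 1.** *A monotone circuit of fan-in two that accepts every triangle on $n$ vertices and rejects every acyclic digraph has $\Omega(n^3/\log^3n)$ gates. This remains true if the circuit has feedback and computes its least fixed point.*

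*Proof.* An AND gate is one rule, an OR gate is two rules, and one further rule leads from the output to $\bot$. Apply Theorem 2 to the complete digraph. ∎

Repeated deletion of sinks uses $O(n^3)$ gates, so the exponent is optimal.

## 5 Propagating Transitivity

SAT #1 does more than detect cycles: from $xy$ and $yz$ it infers $xz$. For this stronger property the logarithms can be removed. The argument is the classical one for monotone Boolean matrix multiplication [Paterson, 1975; Mehlhorn and Galil, 1976], which we adapt to rule systems.

**Proposition 1.** *Let $W$ be an antichain of $P$. If an encoding satisfies $xz\in\mathrm{UP}(\{xy,yz\})$ for all distinct $x,y,z\in W$, then its size is at least $\lfloor|W|/3\rfloor^3/6$.*

*Proof.* Take the rule system of Lemma 1 and disjoint sets $W_1,W_2,W_3\subseteq W$ of size $m=\lfloor|W|/3\rfloor$. For $Y\subseteq W_2$, call a set of atoms $F$ *safe for $Y$* if the following holds for every $G\subseteq(W_1\times Y)\cup(Y\times W_3)$: an arc $xz\in W_1\times W_3$ is derivable from $F\cup G$ only if $G$ has a path from $x$ to $z$. The empty set is safe for $W_2$, because without such a path $G\cup\{zx\}$ is contained in a linear extension.

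Let $F$ be a maximal safe set for $Y$, and fix $y\in Y$. We claim that an atom $p\notin F$ is derivable from $F\cup\{e\}$ for at most one arc $e\in(W_1\times\{y\})\cup(\{y\}\times W_3)$.

By maximality, some $xz$ is derivable from some $F\cup\{p\}\cup G$ in which $G$ has no path from $x$ to $z$. Any arc $e$ as in the claim must complete such a path, since $F$ is safe. Thus either $e=xy$ and $yz\in G$, or $e=yz$ and $xy\in G$. These cannot both occur, which proves the claim.

Now take any $x\in W_1$ and $z\in W_3$. Let $F_1$ and $F_2$ be the sets of atoms derivable from $F\cup\{xy\}$ and from $F\cup\{yz\}$. The arc $xz$ belongs to neither set but is derivable from their union. Hence some rule has one premise in $F_1\setminus F_2$ and the other in $F_2\setminus F_1$. Neither premise is in $F$, and by the claim the rule determines $x$ and $z$. This gives $m^2$ rules with no premise in $F$.

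The set of atoms derivable from $F\cup(W_1\times\{y\})$ is safe for $Y\setminus\{y\}$ and contains a premise of each of these rules. Extend it to a maximal safe set and repeat. Starting from $Y=W_2$, we find $m^3$ distinct rules, and Lemma 1 gives the bound. ∎

## 6 Discussion

Our results give a partial answer to the question of better encodings raised by Talvitie et al. [2018]. If pairwise decisions are to be checked by unit propagation, then auxiliary variables can save almost a factor of $n$ on posets of bounded width. On posets of linear width they can save at most a factor of $O(\log^3n)$.

These statements concern formula size and unit propagation. They do not bound the running time of a model counter, and we have not evaluated the chain rank encoding empirically. Size counts literal occurrences, so the lower bounds transfer to the number of clauses when clause lengths are bounded. They do not cover encodings without order variables, such as the positional encoding SAT #2 of Talvitie et al.

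The lower bound depends on unit propagation computing a *least* fixed point. The monotone equations $a_x=\bigvee_y(e_{xy}\wedge a_y)$, where $e_{xy}$ indicates an arc, have size $O(n^2)$. Their *greatest* solution is nonzero exactly when the digraph has a cycle. Corollary 1 thus separates the two kinds of monotone feedback by a factor of nearly $n$.

Two gaps remain. The first is the factor $\log^3n$, which is the same as in the triangle bound of Alon and Boppana [1987]. The second concerns intermediate widths. Stacking $\lfloor n/w\rfloor$ antichains of size $w\ge 3$ gives $\sigma(P)=\Omega(nw^2/\log^3n)$ by Theorem 3, whereas Theorem 1 guarantees roughly $n^2w$. We leave the worst case for these widths open.
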